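\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\rr}{\mathbb R}
\newcommand{\ee}{\mathbb E}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\one}{\mathbf 1}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\allowdisplaybreaks

\title{How Much Can Buyers Gain by Disclosing at Random?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study markets in which buyers may prove facts about their values before a revenue-maximizing seller chooses a mechanism. Halpern, Kehne, and Tucker-Foltz asked whether mixed strategies can ever help buyers in this game. Let $W$ be the optimal welfare and $\Rev$ the optimal dominant-strategy revenue without disclosure, so that buyers can never obtain more than $W-\Rev$. For any number of additive buyers and any number of goods, with independent, finitely supported values, we show that some mixed (weak perfect Bayesian) equilibrium gives buyers at least $W-17\,\Rev$. With one buyer and one good the guarantee is $W-2\,\Rev$, and the constant $2$ is optimal. Pure strategies admit no such guarantee: every pure equilibrium may give the buyer zero while a mixed equilibrium gives the buyer nearly all of $W$. Finally, with one buyer and one good, the guarantee can be met in polynomial time, but optimal buyer surplus is NP-hard to approximate within any constant factor, and optimizing it over pure equilibria is strongly NP-hard.
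\end{abstract}

\section{Introduction}\label{secIntro}

A seller who learns something about a buyer can always ignore it. Information therefore cannot push the seller's revenue below its uninformed level $\Rev$, and if the gains from trade are $W$, at most $W-\Rev$ is left for the buyer. With one buyer and one good, \citet*{BBM} show that a suitable signal delivers exactly this amount. Their signal requires commitment. It randomly assigns buyers with the same value to different prices, and a buyer who controlled the coin would always pick the cheaper one.

Consumers who control their own data have no such commitment. They may be unable to lie, but they choose which true statement to make after learning their values. \citet*{ALV} show that this kind of \emph{voluntary disclosure} can benefit a single buyer of a single good. \citet*{HKT} find that the benefits are fragile. With several buyers or goods, efficiency can conflict with buyer welfare, and even with one of each, the best equilibrium is NP-hard to find. Their analysis concerns pure strategies, and the first open problem they pose is whether mixing can ever do better. We take up the quantitative question behind that problem:
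\begin{quote}
\emph{How close to $W-\Rev$ can buyers get with evidence, but without commitment?}
\end{quote}

Call $W$ minus buyer surplus the buyers' \emph{loss}. It is always at least $\Rev$. Our main result is that, in every market with additive buyers and independent, finitely supported values, some mixed equilibrium has loss at most a universal constant times $\Rev$. For pure equilibria the ratio is unbounded.

In Section~\ref{secOne} we treat one buyer and one good. We show that some equilibrium has loss at most $2\,\Rev$ (Theorem~\ref{thmTwo}). It uses only messages of the form ``my value is $a$ or is above $P$,'' and if these are the only available messages, then \emph{every} equilibrium meets the bound. The constant $2$ is optimal, so the worst-case value of commitment is exactly one monopoly profit. There are also priors for which every pure equilibrium, and every efficient equilibrium, gives the buyer zero, while a mixed equilibrium gives the buyer $(1-\varepsilon)W$ (Theorem~\ref{thmGap}). This answers the open problem with the largest possible gap.

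In Section~\ref{secGeneral} we prove the general guarantee (Theorem~\ref{thmMain}). The loss is at most $10\,\Rev$ with one good and at most $17\,\Rev$ with any number of goods. Neither regularity nor symmetry is needed. The difficulty is that every type must be exactly indifferent among its messages, although the value of a message depends on how all competing buyers randomize. We choose the buyers' utilities first. We then show that the priors can be decomposed into messages with any virtual values in a suitable range, and select these virtual values by a fixed point argument. The solution concept is weak perfect Bayesian equilibrium, as specified in Section~\ref{secModel}.

In Section~\ref{secComplexity} we return to one buyer and one good. \citet*{HKT} also ask whether the best pure equilibrium admits an approximation scheme or a pseudo-polynomial algorithm. Unless $\mathrm P=\mathrm{NP}$, it admits neither (Theorems~\ref{thmInapprox} and~\ref{thmStrong}). On the other hand, the minimum loss over mixed equilibria can be approximated within a factor of $2$ in polynomial time (Theorem~\ref{thmAlg}), and any smaller constant factor is NP-hard.

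Our guarantees on surplus are informative when $W$ is large compared with $\Rev$, that is, when an uninformed seller captures a small share of the gains from trade. Some such limitation is unavoidable: with two types, every equilibrium may give the buyer zero although $W>\Rev$.

\subsection{Related work}

The theory of verifiable disclosure begins with \citet{Grossman} and \citet{Milgrom}. The closest general result to ours is due to \citet*{AKZ}. For a single sender, in a class of games that includes monopoly pricing, they show that partitional equilibria approximate every payoff attainable with commitment, provided the prior has a positive density or sufficiently small atoms. They also give the two-type example just mentioned, which our lower bound extends. We determine the worst-case loss when atoms are unrestricted, and we allow competing senders. Random prices in games with evidence appear in \citet{SV}, who study the seller's optimal mechanism for a given evidence structure.

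Even with commitment, $W-\Rev$ can be out of reach with several products \citep{HS} or several buyers \citep{ABMW}. The latter paper uses a committed intermediary who sees all values to approximate $W-\Rev$ multiplicatively for one good. It obtains a constant factor for i.i.d.\ regular buyers, and a factor depending on the number of buyers or values in general. Our additive guarantee is incomparable to these, and needs no intermediary.

We use two sets of earlier ideas. Lemma~\ref{lemChains} generalizes the equal-revenue decomposition of \citet{BBM}. Segmentations with prescribed virtual values are also used by \citet*{BHW}; in ours, the virtual value of a type may depend on the next type in its segment, and the gaps in each segment are controlled. The revenue estimates in Section~\ref{subLoss} follow the core--tail analysis of simple auctions \citep{LY,BILW,Yao}, in the form that separates favorite from non-favorite goods \citep{CDW,CZ}.

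\section{Model}\label{secModel}

We use the disclosure game of \citet{HKT}, with mixed strategies allowed. A seller has $m$ goods and no costs. There are $\ell$ risk-neutral additive buyers, and buyer $i$ has value $v_{ik}\ge0$ for good $k$. Throughout, the values $v_{ik}$ are mutually independent and have finite support. The game has two stages.
\begin{enumerate}
\item Each buyer $i$ learns their type $v_i=(v_{i1},\dots,v_{im})$. Simultaneously, each announces a public \emph{message}, which is a set of possible types containing $v_i$.
\item The seller forms a belief about each buyer, supported in that buyer's message, and offers a possibly randomized direct mechanism. The mechanism is dominant-strategy incentive compatible and ex post individually rational on the supports of the beliefs. Each buyer either reports a type in the relevant support or declines and gets zero.
\end{enumerate}

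In an \emph{equilibrium}, the belief about each buyer follows Bayes' rule whenever that buyer's message has positive probability. After every message profile, the mechanism maximizes expected revenue under the product of the beliefs. Each type sends only messages that maximize its expected utility. A type outside the support of the seller's belief makes its best report or declines. As usual in weak perfect Bayesian equilibrium, the belief about a buyer who sends an off-path message may depend on the whole message profile. We use this last freedom only when there are both several buyers and several goods.

Let
\[
W:=\sum_k\ee\Big[\max_i v_{ik}\Big],
\]
and let $\Rev$ be the seller's optimal revenue under the prior. \emph{Buyer surplus} is the expected sum of the buyers' utilities, and the \emph{loss} is $W$ minus buyer surplus. After any messages, the seller can run the mechanism that is optimal for the prior. Hence every equilibrium has revenue, and therefore loss, at least $\Rev$.

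\subsection{Special equilibria}

An equilibrium is \emph{pure} if each type sends a single message. It is \emph{partitional} if, in addition, each buyer's messages partition that buyer's types. It is \emph{efficient} if its welfare is $W$.

With one buyer and one good, we take all values to be positive, since a type with value zero can simply reveal itself. The optimal mechanisms are then the lotteries over optimal posted prices, and every optimal price lies in the support of the belief. An off-path message $M$ can be answered with the belief $\max M$ and the price $\max M$, which gives every sender zero. We always do this, so only on-path messages need to be checked.

The following variant of the efficiency and partitional lemmas of \citet{ALV} shows that mixing helps only if the seller mixes too.

\begin{lemma}\label{lemPure}
Suppose there is one buyer and one good. If an equilibrium has a deterministic price after each on-path message, then some efficient partitional equilibrium gives every type the same utility.
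\end{lemma}

\begin{proof}
By indifference, a type with positive utility faces the same price after all of its messages. For each on-path price $t$, form a cell consisting of the types above $t$ that pay $t$, together with type $t$. Type $t$ sends the messages priced at $t$, so it has utility zero, and the cells are disjoint. Make all remaining types singletons.

Price $t$ is optimal for the sum of the unnormalized posteriors of the messages priced at $t$. It stays optimal when we delete the types below $t$ and raise the mass of $t$ to its prior probability. The result is the prior restricted to the cell of $t$.
\end{proof}

The lemma applies to every efficient equilibrium, since there the price must be the lowest sender's value. It also shows that some best pure equilibrium is efficient and partitional: first shrink each message to its set of senders, and let the seller use the lowest optimal price.

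\section{Random disclosure with one buyer and one good}\label{secOne}

In this section, $p(v)$ denotes the prior probability of value $v$.

\subsection{Example: three types}

Let the values $1,2,3$ have probabilities proportional to $4,5,11$. The table lists revenues, in units of $1/20$, for every pool of two or more types.
\begin{center}
\begin{tabular}{c|c|c|c}
Pool & Price 1 & Price 2 & Price 3\\\hline
$\{1,2\}$ & 9 & 10 & 0\\
$\{1,3\}$ & 15 & 22 & 33\\
$\{2,3\}$ & 16 & 32 & 33\\
$\{1,2,3\}$ & 20 & 32 & 33
\end{tabular}
\end{center}
The seller always charges the highest value in the pool, so every pure equilibrium gives the buyer zero.

Now let type $1$ send $\{1,3\}$ and type $2$ send $\{2,3\}$. Let type $3$ send these messages with probabilities $2/11$ and $9/11$. After $\{2,3\}$, price $2$ earns $28$ and price $3$ earns $27$, so the seller charges $2$. After $\{1,3\}$, prices $1$ and $3$ both earn $6$, so the seller may toss a fair coin between them. Type $3$ gets utility $1$ from either message. This is an equilibrium with buyer surplus $11/20$.

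Neither low type is common enough to shelter the high type, but together they are. The seller's coin removes the high type's preference between the two shelters.

\subsection{Losing at most twice the monopoly revenue}

Suppose there are at least two types, so that $W>\Rev$. (With one type, the loss is $\Rev$.) Let $P$ be the smallest type such that
\begin{equation}\label{eqP}
\sum_{a\le P}a\,p(a)>\Rev .
\end{equation}
For each type $a\le P$, define the message $M_a:=\{a\}\cup\{v: v>P\}$.

\begin{theorem}\label{thmTwo}
With one buyer, one good, and any finitely supported prior, some equilibrium has buyer surplus at least $W-2\,\Rev$. Moreover, if the buyer is restricted to the messages $M_a$, then every equilibrium has this property.
\end{theorem}

\begin{proof}
In the restricted game the seller needs only finitely many prices, so a mixed Nash equilibrium exists. Every message is on path, because type $a\le P$ can send only $M_a$. Any equilibrium of the restricted game extends to the full game by the off-path rule of Section~\ref{secModel}. Fix such an equilibrium.

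We claim that some message $M_a$ is answered by price $a$ with certainty. Suppose not. Let $t_a$ be the random price after $M_a$, let $e_a$ be its mean, and let $h_a>P$ be its largest possible value. Since $h_a$ is optimal, it earns at least $a\,p(a)>0$ from the unnormalized posterior of $M_a$. In particular, some type $v\ge h_a$ sends $M_a$. Every such type could send any other message $M_b$, so
\[
v-e_a\ \ge\ \ee[(v-t_b)^+]\ \ge\ v-e_b .
\]
As $a$ and $b$ are arbitrary, all the means $e_a$ are equal. Both inequalities are therefore equalities, which forces $v\ge h_b$.

Thus every type $v\ge h_a$ that sends $M_a$ is at least $h:=\max_b h_b$. Price $h$ consequently earns at least $a\,p(a)$ from each message $M_a$. Summing over $a$ and using \eqref{eqP} gives $h\Pr[v\ge h]>\Rev$, a contradiction.

By the claim, every type $v$ has utility at least $(v-P)^+$. By the minimality of $P$, the loss is at most
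\[
\ee[\min\{v,P\}]=\sum_{a<P}a\,p(a)+P\Pr[v\ge P]\le 2\,\Rev.\qedhere
\]
\end{proof}

\subsection{Mixed versus pure and efficient equilibria}

For $n\ge2$ and $H\ge5$, let $D_{n,H}$ be the prior with values $u_j=H^j$ and probabilities $p_j$ proportional to $(H-3)^{-j}$, for $1\le j\le n$. For $j<n$,
\begin{equation}\label{eqSteep}
u_j\sum_{j'\ge j}p_{j'}<\frac{H-3}{H-4}\,u_jp_j\le\frac{H}{H-3}\,u_jp_j=u_{j+1}p_{j+1}.
\end{equation}

\begin{theorem}\label{thmGap}
For every $\varepsilon>0$, there is a finitely supported prior for one buyer and one good such that:
\begin{itemize}
\item Every pure equilibrium and every efficient equilibrium has buyer surplus zero.
\item Some mixed equilibrium has buyer surplus at least $(1-\varepsilon)W$.
\item Every equilibrium has buyer surplus at most $W-(2-\varepsilon)\Rev$.
\end{itemize}
\end{theorem}

\begin{proof}
Use $D_{n,H}$. By \eqref{eqSteep}, if we condition on any set of types, the highest value in the set is the unique optimal price. Pure equilibria therefore give the buyer zero. By Lemma~\ref{lemPure}, so do efficient equilibria.

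We have $\Rev=u_np_n$. For fixed $n$, each ratio $u_jp_j/\Rev$ tends to $1$ as $H\to\infty$, so $W/\Rev\to n$. Taking $n>2/\varepsilon$ and $H$ large, the second claim follows from Theorem~\ref{thmTwo}.

Type $u_1$ always gets zero. If type $u_2$ had positive utility, price $u_1$ would be optimal after every message it sends. Comparing with price $u_2$ and summing over these messages would give $u_1\ge u_2p_2$, contrary to \eqref{eqSteep}. So the loss is at least $u_1p_1+u_2p_2$, which exceeds $(2-\varepsilon)\Rev$ for large $H$.
\end{proof}

\citet{HKT} found a conflict between efficiency and buyer welfare with several buyers or goods. Once mixing is allowed, this conflict is already present with one of each.

\section{A general guarantee}\label{secGeneral}

We now prove our main result.

\begin{theorem}\label{thmMain}
For any number of additive buyers and goods, with mutually independent, finitely supported values, the disclosure game has an equilibrium with buyer surplus at least $W-17\,\Rev$. With one good, it has an equilibrium with buyer surplus at least $W-10\,\Rev$.
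\end{theorem}

Each buyer will reveal all values except one, and will place the remaining value in a random set. Within such a set, the utility difference between consecutive types is their distance times the lower type's probability of winning. So a buyer is indifferent among messages if these probabilities are the chord slopes of a single utility function. We first construct the sets and the utility function, and then make the winning probabilities match.

\subsection{Chains with prescribed virtual values}

A \emph{market} is a nonzero, finitely supported measure $\nu$ on $(0,\infty)$. Its monopoly revenue, and the welfare in a set $A$, are
\[
r(\nu):=\max_t\ t\,\nu([t,\infty)),\qquad w(A):=\sum_{s\in A}s\,\nu(s).
\]
A \emph{chain} is a nonempty subset $S=\{s_0<\dots<s_h\}$ of the support. Given $F>0$, a pair $s<s'$ in the support is an \emph{$F$-link} if $w((s,s'))<F$. A chain is \emph{$F$-admissible} if its consecutive pairs are $F$-links and $w((0,s_0))<F$.

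Given numbers $z(s,s')<s$, let $\pi=\pi_{S,z}$ be the unique probability distribution on $S$ with
\begin{equation}\label{eqChain}
\big(s_j-z(s_j,s_{j+1})\big)\,\pi(s_j)=(s_{j+1}-s_j)\,\pi(\{s_{j+1},\dots,s_h\})\qquad(0\le j<h).
\end{equation}
It has full support on $S$ and depends continuously on $z$. Equation \eqref{eqChain} says that $z(s_j,s_{j+1})$ is the discrete virtual value of $s_j$.

\begin{lemma}[Decomposition Lemma]\label{lemChains}
Let $\nu$ be a market, let $0\le c(s)<s$ on its support, and let $F\ge r(\nu)+\sum_s c(s)\nu(s)$. For any numbers $z(s,s')\le c(s)$ indexed by the $F$-links, $\nu$ is a nonnegative combination of the distributions $\pi_{S,z}$ with $S$ an $F$-admissible chain.
\end{lemma}

\begin{proof}
Set $z=0$ on pairs that are not links. We process the types from highest to lowest, maintaining a decomposition of the processed part of $\nu$ into chains of positive mass. The \emph{level} of a chain is its lowest type. Its \emph{revenue} is its level times its total mass.

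To process $s$, go through the existing chains in decreasing order of level. Extend a chain of level $s'$ and mass $y$ by adding mass
\[
\mu=\frac{(s'-s)\,y}{s-z(s,s')}
\]
at $s$, as \eqref{eqChain} requires. If the mass of $s$ runs out partway through a chain, split that chain into two proportional copies and extend only one. If mass is left after all chains have been extended, use it to create the chain $\{s\}$.

\textbf{Total revenue is always at most $F$.} After a step that creates a chain $\{s\}$, including the first step, all chains have level $s$. Their total revenue is then $s\,\nu([s,\infty))\le r(\nu)$. An extension changes the revenue of a chain from $s'y$ to
\[
s(y+\mu)=s'y+z(s,s')\mu .
\]
So each later step that creates no such chain adds at most $c(s)\nu(s)$, and the total never exceeds $F$.

\textbf{All chains are admissible.} After any step, consider a chain of level $s'$, and let $A$ be the set of processed types below $s'$. Each type in $A$ ran out of mass without extending this chain. So it was used only to extend chains of level at least $s'$. Consequently, a type in $A$ is the lowest member of every chain containing it. It follows that $w(A)$ is at most the total revenue of the chains meeting $A$. These exclude the chain under consideration, so $w(A)<F$.

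Applying this observation just before an extension shows that the new consecutive pair is an $F$-link. Applying it after the last step gives $w((0,s_0))<F$.
\end{proof}

\subsection{Target utilities}

The next lemma supplies a utility function. Its slopes are low enough to be attainable against competitors, yet it gives up only a constant multiple of the monopoly revenue.

\begin{lemma}\label{lemUtility}
Let $R>0$, let $\nu$ be a market supported on $(4R,\infty)$, and let $r=r(\nu)$. Then
\begin{equation}\label{eqRoot}
\sum_s\sqrt{Rs}\;\nu(s)\le r .
\end{equation}
Moreover, there is a convex, nondecreasing function $U\ge0$ such that:
\begin{enumerate}
\item[(a)] $U(s)=0$ whenever $w((0,s))<2r$.
\item[(b)] For every $2r$-link $(s,s')$, we have $\dfrac{U(s')-U(s)}{s'-s}\le1-\sqrt{R/s}$.
\item[(c)] $\sum_s(s-U(s))\,\nu(s)\le4r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\nu((t,\infty))\le r/\max\{t,4R\}$,
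\[
\sum_s\sqrt s\,\nu(s)=\int_0^\infty\frac{\nu((t,\infty))}{2\sqrt t}\,dt\le\frac{2r}{\sqrt{4R}},
\]
which is \eqref{eqRoot}.

For $t>0$, let $d(t)$ be the largest support point $s$ with $w([s,t])\ge2r$, if there is one. Put $g(t):=1-\sqrt{R/d(t)}$ if $d(t)$ exists, and $g(t):=0$ otherwise. Then $g$ is nonnegative and nondecreasing. Define $U(v):=\int_0^v g(t)\,dt$.

If $w((0,s))<2r$, then $g$ vanishes below $s$, proving (a). If $(s,s')$ is a link and $s<t<s'$, then $d(t)$ either does not exist or is at most $s$, proving (b).

For (c), fix $\beta\in(0,1)$. We have $1-g(t)>\beta$ exactly when $w([R/\beta^2,t])<2r$. Such $t$ form an interval $(0,t_\beta)$, and
\[
\int_0^{t_\beta}\nu((t,\infty))\,dt=w((0,t_\beta))+t_\beta\,\nu([t_\beta,\infty))\le w((0,R/\beta^2))+2r+r,
\]
where the term $t_\beta\,\nu([t_\beta,\infty))$ is zero if $t_\beta=\infty$. Integrating over $\beta$,
\begin{align*}
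\sum_s(s-U(s))\,\nu(s)&=\int_0^\infty(1-g(t))\,\nu((t,\infty))\,dt\\
&\le3r+\int_0^1w((0,R/\beta^2))\,d\beta=3r+\sum_s\sqrt{Rs}\;\nu(s)\le4r.\qedhere
\end{align*}
\end{proof}

\subsection{Constructing the equilibrium}

Discard any good whose values are all identically zero. For each remaining good, define
\[
R_k:=\max_t\ t\,\Pr\Big[\max_i v_{ik}\ge t\Big],\qquad T_k:=4R_k,\qquad y_{ik}:=(v_{ik}-T_k)^+ .
\]
If some $y_{ik}$ is positive, the \emph{favorite} good of type $v_i$ is the good maximizing $y_{ik}$, with ties broken by index. Otherwise the type has no favorite.

Divide each buyer's types that have a favorite into \emph{groups}. Two types are in the same group if they have the same favorite $k$ and the same values for all other goods. Identify a type in a group with its value for $k$. The prior restricted to the group is then a market $\nu$ on $(4R_k,\infty)$. In each group, we use links and admissible chains with $F=2r(\nu)$, and the function $U$ from Lemma~\ref{lemUtility} with $R=R_k$.

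Suppose the belief about each buyer is either a point mass or $\pi_{S,z}$ for a chain $S$ in one of that buyer's groups. Give a type $s_j$ below the top of its chain the \emph{virtual value} $z(s_j,s_{j+1})$ for its favorite good. All other virtual values equal the true values. The following is the standard argument of \citet{Myerson}.

\begin{lemma}\label{lemMyerson}
For such beliefs, suppose an allocation rule maximizes total virtual value at every type profile. Suppose also that, for all reports of the others, each buyer's probability $x_j$ of receiving the favorite good is nondecreasing along the chain. Then this rule belongs to an optimal mechanism in which type $s_j$ has utility
\begin{equation}\label{eqRent}
\sum_{j'<j}(s_{j'+1}-s_{j'})\,x_{j'},
\end{equation}
and a buyer whose type is known has utility zero.
\end{lemma}

\begin{proof}
Charge each buyer the reported value of their allocation minus \eqref{eqRent}. Types in a chain differ only in one coordinate, so monotonicity gives incentive compatibility, and individual rationality is immediate. By \eqref{eqChain}, expected revenue equals expected total virtual value.

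In any other mechanism, individual rationality and the downward incentive constraints make utility at least \eqref{eqRent}, evaluated at that mechanism's allocation. Its revenue is therefore at most its expected total virtual value.
\end{proof}

\begin{lemma}\label{lemEquilibrium}
There is an equilibrium in which each type $s$ in each group has utility $U(s)$, and each type without a favorite has utility zero.
\end{lemma}

\begin{proof}
Types without a favorite reveal themselves. The other types will send admissible chains of their groups. For a link $e=(s,s')$, define the \emph{target}
\[
x_e^*:=\frac{U(s')-U(s)}{s'-s}.
\]
Targets are nondecreasing along every admissible chain, since $U$ is convex.

\textbf{Step 1: a smoothed fixed point.} Fix $\eta>0$. A \emph{state} is a pair $(z,\lambda)$. For each link $e=(s,s')$ in a group with favorite $k$, it specifies
\[
z_e\in I_e:=\big[-\sqrt\eta,\ \sqrt{R_ks}\,\big].
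\]
For each group, it specifies weights $\lambda_S\ge0$ on the admissible chains, summing to the probability of the group. The states form a nonempty compact convex set.

A state determines an independent random message and type for each buyer. Types without a favorite keep their prior probabilities. A chain $S$ is drawn with probability $\lambda_S$, and then a type is drawn from $\pi_{S,z}$. Let $\phi_{ik}$ be the resulting virtual values, and consider the rule that gives good $k$ to buyer $i$ with probability
\begin{equation}\label{eqLogit}
\frac{\exp(\phi_{ik}/\eta)}{1+\sum_{i'}\exp(\phi_{i'k}/\eta)} .
\end{equation}
Let $X_{ik}(t)$ be the expectation of \eqref{eqLogit} over the other buyers when $\phi_{ik}=t$. It is strictly increasing in $t$ and jointly continuous in $t$ and the state.

Map $(z,\lambda)$ to the set of states $(z',\lambda')$ satisfying two conditions:
\begin{itemize}
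\item For each link $e$ of buyer $i$ with favorite $k$, the number $z'_e$ minimizes $|X_{ik}(t)-x_e^*|$ over $t\in I_e$.
\item In each group, $\sum_S\lambda'_S\,\pi_{S,z}=\nu$.
\end{itemize}
The first condition determines $z'$ uniquely and continuously. The second defines a convex set, which is nonempty by \eqref{eqRoot} and Lemma~\ref{lemChains} with $c(s)=\sqrt{R_ks}$. The correspondence has a closed graph, so Kakutani's theorem gives a fixed point.

At a fixed point, types are distributed according to the prior. Also, $z_e$ is nondecreasing along each admissible chain, because both the target and the right endpoint of $I_e$ are. The top type has a still larger virtual value. Hence \eqref{eqLogit} is monotone along chains, for all messages and reports of the other buyers.

\textbf{Step 2: removing the smoothing.} Choose a fixed point for each $\eta$, and let $\eta\to0$. We have $X_{ik}(-\sqrt\eta)\le\exp(-1/\sqrt\eta)\to0$. Virtual values never exceed values, so replacing the competitors' virtual values in \eqref{eqLogit} by their values gives a lower bound on $X_{ik}$. For a link $e=(s,s')$, this and Lemma~\ref{lemUtility}(b) yield
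\[
\liminf_{\eta\to0}X_{ik}\big(\sqrt{R_ks}\big)\ \ge\ \Pr\big[v_{i'k}<\sqrt{R_ks}\text{ for all }i'\ne i\big]\ \ge\ 1-\sqrt{R_k/s}\ \ge\ x_e^* .
\]
So the distance from $x_e^*$ to the interval $X_{ik}(I_e)$ tends to zero, and $X_{ik}(z_e)\to x_e^*$.

There are finitely many profiles of messages and types. Pass to a subsequence along which $z$, $\lambda$, and the allocation at every profile converge. In the limit, the decomposition $\sum_S\lambda_S\pi_{S,z}=\nu$ holds in every group. The allocation maximizes total virtual value at every profile and is monotone along chains. Averaged over the other buyers, the lower type of a link $e$ in a chain receives its favorite good with probability exactly $x_e^*$.

\textbf{Step 3: on-path play.} Let type $s$ send $S$ with probability $\lambda_S\pi_{S,z}(s)/\nu(s)$. The posterior after an on-path message $S$ is $\pi_{S,z}$. By Lemma~\ref{lemMyerson}, the seller can optimally use the limit allocation after every on-path profile. By \eqref{eqRent} and Lemma~\ref{lemUtility}(a), the expected utility of $s_j$ from sending $S$ is
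\[
\sum_{j'<j}(s_{j'+1}-s_{j'})\,x^*_{(s_{j'},s_{j'+1})}=U(s_j)-U(s_0)=U(s_j).
\]
A type can send $S$ only if it belongs to $S$. So each type is indifferent among all on-path messages available to it.

\textbf{Step 4: off-path play.} Suppose buyer $i$ alone sends an off-path message $M$. Let $C_k$ be the maximum of zero and the other buyers' virtual values for good $k$. Conditional on their messages, define the convex function
\[
\Phi(v):=\sum_k\ee\big[(v_k-C_k)^+\big].
\]
The seller believes that buyer $i$ has a type $v^*$ maximizing $\Phi$ over $M$. The seller gives good $k$ to buyer $i$ when $v_k^*\ge C_k$. Otherwise it goes to a buyer with the highest virtual value, with ties broken by index. Virtual values are monotone along chains, so Lemma~\ref{lemMyerson} makes this part of an optimal mechanism.

The vector $q$ with $q_k=\Pr[v_k^*\ge C_k]$ is a subgradient of $\Phi$ at $v^*$. If a type $v\in M$ participates, its expected utility is
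\[
q\cdot(v-v^*)\le\Phi(v)-\Phi(v^*)\le0 .
\]
The deviation is therefore unprofitable. With one good we may take $v^*=\max M$, regardless of the other messages. Profiles with two or more off-path messages cannot be reached by a unilateral deviation. There we use any permitted beliefs and any optimal mechanism.
\end{proof}

\subsection{Bounding the loss}\label{subLoss}

\begin{proof}[Proof of Theorem~\ref{thmMain}]
Use the equilibrium of Lemma~\ref{lemEquilibrium}. Define
\[
r_{ik}:=\max_{t>T_k}\ t\Pr[v_{ik}\ge t],\qquad r_i:=\sum_kr_{ik},\qquad \bar r:=\sum_ir_i,
\]
and let $N$ be the expected sum of $y_{ik}$ over all buyers and their non-favorite goods.

By independence, a group of buyer $i$ with favorite $k$ has $r(\nu)$ at most $r_{ik}$ times the probability of its values for the other goods. Hence $\sum_\nu r(\nu)\le\bar r$, where the sum is over all groups. Since $\max_iv_{ik}\le T_k+\sum_iy_{ik}$,
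\[
W\le\sum_kT_k+N+\sum_\nu\sum_ss\,\nu(s).
\]
Lemma~\ref{lemUtility}(c) now gives
\begin{equation}\label{eqLoss}
\text{loss}\ \le\ \sum_kT_k+4\bar r+N .
\end{equation}

Selling each good at its best anonymous price earns $\sum_kR_k$, so $\sum_kT_k\le4\,\Rev$. Next, let $A_{ik}$ indicate that every buyer other than $i$ has value at most $T_k$ for good $k$. Then $\ee[A_{ik}]\ge3/4$. Offering each good to the buyers in turn, at the prices defining $r_{ik}$, earns at least $\frac34\bar r$. Thus $\bar r\le\frac43\Rev$. With one good $N=0$, and the loss is at most $\frac{28}{3}\Rev\le10\,\Rev$.

With several goods we must bound $N$. Buyers with $r_i=0$ contribute nothing and can be ignored. For $t>0$ we have $\Pr[y_{ik}\ge t]\le r_{ik}/t$. Conditional on $y_{ik}=t>0$, good $k$ fails to be the favorite with probability at most $r_i/t$. So the terms with $y_{ik}>r_i$ contribute at most
\[
\sum_{i,k}r_i\Pr[y_{ik}>r_i]\le\bar r .
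\]
For the remaining terms, let $Y_i:=\sum_kA_{ik}\,y_{ik}\one\{y_{ik}\le r_i\}$. Then
\[
N\le\bar r+\frac43\sum_i\ee[Y_i].
\]
The summands of $Y_i$ are independent, so
\[
\operatorname{Var}(Y_i)\le\sum_k\int_0^{r_i}2t\,\frac{r_{ik}}t\,dt=2r_i^2 .
\]
By Chebyshev's inequality, $Y_i\ge\ee[Y_i]-2r_i$ with probability at least $1/2$.

Consider the following mechanism without disclosure. For a fee of $(\ee[Y_i]-2r_i)^+$, buyer $i$ may purchase, at price $T_k$, any good $k$ for which everyone else reports at most $T_k$. A buyer indifferent about the fee pays it, and a buyer indifferent about a good leaves it. This mechanism is feasible, dominant-strategy incentive compatible, and ex post individually rational. The right to purchase is worth at least $Y_i$, so each fee is paid with probability at least $1/2$. Hence $\sum_i\ee[Y_i]\le2\,\Rev+2\bar r$. Substituting in \eqref{eqLoss},
\[
\text{loss}\ \le\ 4\,\Rev+5\bar r+\frac83(\Rev+\bar r)\ \le\ \frac{152}{9}\Rev\ \le\ 17\,\Rev.\qedhere
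\]
\end{proof}

The gap between pure and mixed equilibria persists under competition.

\begin{corollary}
For every $\ell\ge1$ and $\varepsilon>0$, there is an instance with one good and $\ell$ i.i.d.\ buyers in which every pure equilibrium has buyer surplus zero, while some mixed equilibrium has buyer surplus at least $(1-\varepsilon)W$.
\end{corollary}

\begin{proof}
Give each buyer the prior $D_{n,H}$. Compared with one buyer, welfare does not fall and revenue rises by a factor of at most $\ell$. So $W/\Rev$ can be made arbitrarily large, and Theorem~\ref{thmMain} gives the mixed equilibrium.

In a pure equilibrium, each on-path belief is the prior conditioned on a set, so its top value is its unique monopoly price. Fix a buyer and the reports of the others. If some type of this buyer has positive utility, change the mechanism by keeping the top type's allocation, charging that type its full value, and excluding the lower types. This strictly raises revenue and affects no other buyer. So optimal mechanisms leave no surplus.
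\end{proof}

\section{Complexity of buyer-optimal disclosure}\label{secComplexity}

In this section there is one buyer and one good. The input lists $n$ distinct positive rational values and their probabilities.

\subsection{Approximating the loss}

\begin{theorem}\label{thmAlg}
With one buyer and one good, an equilibrium with at most $n$ on-path messages and loss at most $2\,\Rev$ can be computed in polynomial time. Its loss is at most twice that of any equilibrium.
\end{theorem}

\begin{proof}
Run the procedure of Lemma~\ref{lemChains} on the prior, with $z=c=0$ and $F=\Rev$. Each step increases the number of chains by at most one. An extension preserves the revenue $\rho$ of a chain and uses mass $\rho(1/s-1/s')$. Each step thus updates the chain revenues by an affine map with coefficients of polynomial length, and the procedure takes polynomial time.

Let $P$ be the largest type with $w((0,P))<\Rev$, and let $U(v):=(v-P)^+$. Every chain starts at a type where $U=0$, and every price in the chain is optimal. The chord slopes of $U$ along the chain are nondecreasing and lie in $[0,1]$. So the seller can randomize over the chain such that the price is at most $s_j$ with probability equal to the slope from $s_j$ to $s_{j+1}$. Each type $v$ then gets $U(v)$ from every on-path message containing it, and we have an equilibrium. Its loss is $w((0,P))+P\Pr[v\ge P]\le2\,\Rev$, while every equilibrium has loss at least $\Rev$.
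\end{proof}

\subsection{Hardness}

\begin{theorem}\label{thmInapprox}
For every fixed $\varepsilon\in(0,1/4)$, with one buyer and one good, it is NP-hard to distinguish between the following cases:
\begin{itemize}
\item Some pure equilibrium has buyer surplus at least $(\frac12-\varepsilon)W$.
\item Every equilibrium, pure or mixed, has buyer surplus at most $\varepsilon W$.
\end{itemize}
Hence, over either pure or mixed equilibria, it is NP-hard to approximate maximum buyer surplus within any constant factor, or minimum loss within any constant factor below $2$.
\end{theorem}

Like \citet{HKT}, we reduce from PARTITION. In our instance, nearly all of the attainable surplus belongs to one high type. To obtain a low price, it must pool with a low type and with some rare types just below its own value. If it takes too few of these, the seller charges the high type's value. If it takes too many, the seller charges theirs. The proof is in Appendix~\ref{appInapprox}.

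The problem BUYER-OPT of \citet{HKT} asks whether some pure equilibrium reaches a given level of buyer surplus. They prove it weakly NP-complete. A different reduction, given in Appendix~\ref{appStrong}, uses only small numbers.

\begin{theorem}\label{thmStrong}
BUYER-OPT is strongly NP-complete.
\end{theorem}

\section{Conclusion}

For discrete priors, pure equilibria can greatly understate what evidence can do for buyers. A type that is too common to hide behind any one lower type may hide behind several, as long as the seller's response makes those options equally attractive. With independent values, this is enough to bring the buyers' loss within a constant factor of its unavoidable level, for any number of buyers and goods.

Several questions remain. We have not optimized the constants $10$ and $17$, and our proof gives no efficient algorithm when buyers compete. With both several buyers and several goods, we do not know whether the guarantee survives if the off-path belief about a buyer must depend on that buyer's message alone. Finally, the bound on non-favorite goods uses independence, and our results do not cover correlated values.

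\appendix
\section*{Appendix}

In both reductions we give the types weights instead of probabilities. Normalizing the weights divides welfare, revenue, and surplus by the same number.

\section{Proof of Theorem~\ref{thmInapprox}}\label{appInapprox}

An instance of the NP-complete problem PARTITION \citep{GJ} consists of positive integers $s_1,\dots,s_q$ with sum $2B$, where $B$ is an integer. It asks whether some subset sums to $B$. Fix a positive rational $\theta\le\min\{\varepsilon/2,1/10\}$, let $\kappa:=\theta/(4qB)$, and create the following types.
\begin{center}
\begin{tabular}{l|c|c}
Type & Value & Weight\\\hline
Low & $\theta$ & $L:=1/\theta-1-\theta$\\
Item $j$, for $1\le j\le q$ & $b_j:=1/(1+\theta)-j\kappa$ & $\theta s_j/B$\\
High & $1$ & $1$
\end{tabular}
\end{center}
The items have total weight $2\theta$, so $2-2\theta\le W\le2+\theta$. Let $b:=b_q$ be the smallest item value. Then $1-b\le\frac54\theta$ and $b-\theta\ge\frac34$.

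Suppose a set $I$ of items sums to $B$. Pool it with the low and high types, and let the other items reveal themselves. The pool has weight $1/\theta$, so price $\theta$ earns $1$. Price $1$ also earns $1$, and price $b_j$ earns at most $b_j(1+\theta)<1$. So the seller may charge $\theta$. Buyer surplus is then at least $1-\theta\ge(\frac12-\varepsilon)W$.

Conversely, suppose that in some equilibrium the high type has utility greater than $1-b$. Let $I$ be the set of items that, with positive probability, send a message also sent by the high type. Let $f$ be their total prior weight. We show that $f=\theta$, so that $I$ solves the instance.

Utility from a fixed price lottery is $1$-Lipschitz in the value. So each item $j\in I$ has equilibrium utility greater than $b_j-b$. A message that is never priced at $\theta$ gives a type $v\ge b$ at most $v-b$. Hence price $\theta$ is optimal after \emph{every} message sent by the high type or by an item in $I$.

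First sum over the messages sent by the high type, comparing price $\theta$ with price $1$. These messages have total weight at most $L+1+f$, so $\theta(L+1+f)\ge1$. That is, $f\ge\theta$.

Next sum over all on-path messages after which $\theta$ is optimal, comparing it with price $b$. The types other than the low type have some weight $G\ge1+f$ in these messages, and $\theta(L+G)\ge bG$. Therefore
\[
(b-\theta)(1+f)\le\theta L=(1+\theta)(b-\theta+q\kappa),
\]
which gives
\[
f-\theta\le\frac{(1+\theta)q\kappa}{b-\theta}<\frac\theta B .
\]
Both $f$ and $\theta$ are multiples of $\theta/B$, so $f=\theta$.

If the instance has no solution, the high type therefore has utility at most $1-b$ in every equilibrium. The low type gets zero, and the items contribute at most $2\theta$. Buyer surplus is at most $\frac{13}4\theta\le2\theta W\le\varepsilon W$.

Finally, the two cases differ in surplus by a factor of at least $(\frac12-\varepsilon)/\varepsilon$, and in loss by a factor of at least $(1-\varepsilon)/(\frac12+\varepsilon)$. These tend to $\infty$ and $2$ as $\varepsilon\to0$.\qed

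\section{Proof of Theorem~\ref{thmStrong}}\label{appStrong}

A partition of the types serves as a certificate, so the problem is in NP. We reduce from 3-PARTITION, which is strongly NP-complete \citep{GJ}. Given positive integers $s_1,\dots,s_{3K}$ with sum $KB$, each strictly between $B/4$ and $B/2$, it asks whether they can be divided into $K$ sets of sum $B$. Let
\[
\gamma:=\frac1{2BK^2},\qquad\delta:=\frac{\gamma}{40K^2}.
\]
For $1\le j\le3K$, create an item of value $1-j\delta$ and weight $s_j$. For $1\le l\le K$, create a low type of weight $B(1+l\gamma)$, whose value $a_l$ is $1/(2+l\gamma)$ rounded up to a multiple of $\delta$. The values $a_l$ are strictly decreasing in $l$ and lie below all item values. The total weight is at most $3KB$. Set the target surplus to $W-KB-3KB\delta$. All numerators and denominators, also after normalization, are bounded by a polynomial in $K$ and $B$.

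Given a solution, pool the $l$th set of items with the $l$th low type. Price $a_l$ earns $a_lB(2+l\gamma)\in[B,B+3B\delta]$, and every higher price earns less than $B$. This is an efficient equilibrium with revenue at most $KB+3KB\delta$, so it reaches the target.

Conversely, suppose a pure equilibrium reaches the target. By Lemma~\ref{lemPure} and the remark after it, we may take it to be efficient and partitional. Its revenue is then at most $KB+3KB\delta$. Consider a cell with revenue $\rho$ and total item weight $\sigma$, which is an integer. The seller could charge $1-3K\delta$, so $\rho-(1-3K\delta)\sigma\ge0$. These nonnegative quantities sum to at most $6K^2B\delta$ over all cells. Hence, in each cell,
\[
|\rho-\sigma|\le6K^2B\delta .
\]

Suppose the cell contains a nonempty set $A$ of low types. Let $l:=\max A$ and $Q:=\sum_{j\in A}B(1+j\gamma)$. By efficiency $\rho=a_l(Q+\sigma)$, which is within $3KB\delta$ of $(Q+\sigma)/(2+l\gamma)$. Combining the two estimates and multiplying by $(2+l\gamma)/(1+l\gamma)\le2$ gives
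\[
\left|\frac Q{1+l\gamma}-\sigma\right|\le18K^2B\delta<\frac{B\gamma}2 .
\]
On the other hand,
\[
\frac Q{1+l\gamma}=B|A|-\frac{B\gamma}{1+l\gamma}\sum_{j\in A}(l-j).
\]
If $|A|\ge2$, the subtracted term lies in $[B\gamma/2,\,1/2]$, contradicting the integrality of $\sigma$. So $|A|=1$ and $\sigma=B$. The $K$ low types thus lie in different cells, each with item weight $B$, and these cells solve the instance.\qed

\end{document}
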